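\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Similar Elements and the Number of Nearest-Neighbor Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The similar elements problem asks for one element from each of $n$
subsets of a metric space, each of size at most $k$, minimizing the sum
of the distances between the chosen elements.  Felzenszwalb \cite{F18}
gave a deterministic 2-approximation algorithm with running time
$O(n^2k^2)$, and pointed out that this time is spent on
nearest-neighbor searches.  His algorithm makes $O(n^2k)$ of them.  We
ask how many are needed, and whether they can lead to a better factor.
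We count queries to an oracle for distances and nearest neighbors, so
our lower bounds use no complexity assumptions.

We give a randomized algorithm that finds a 2-approximate solution with
probability at least $2/3$ using $O(n^{3/2}k)$ queries, or
$O(n^{3/2}k^2)$ time.  The exponent $3/2$ is optimal when the sets are
large.  For a fixed factor $\alpha \ge 1$, large $n$ and $k \ge 2^n$, we
show that the number of queries a randomized algorithm needs is
$$\Theta(n^2k^2) \ \text{ if } \alpha<2, \qquad
\Theta(n^{3/2}k) \ \text{ if } \alpha=2, \qquad
\Theta(nk) \ \text{ if } \alpha>2.$$

The algorithm in \cite{F18} actually attains the factor $2-2/n$.  For
every $\gamma \ge 0$ we show that the factor $2-2/n+\gamma$ takes
$\Theta(k\min\{n^2,\,n+\sqrt{n}/\gamma\})$ queries, provided $n$ is large
and $k \ge n^{C(1+\gamma n^{3/2})}$ for an absolute constant $C$.  Any
factor below $2-2/n$ takes $\Omega(k^2)$ queries when $k \ge 2n$.  So
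once $k$ exceeds a polynomial in $n$, that algorithm is optimal for its
own factor, even among randomized algorithms, and no smaller factor can
be reached with a comparable number of queries.

The factor $2-2/n$ goes back to Gusfield's method for sequence alignment
\cite{G93}, which was improved in \cite{BLP97} at a higher polynomial
cost.  The closest query bounds we know concern the metric 1-median
problem, where sampling gives a $(1+\epsilon)$-approximation in nearly
linear time \cite{I99}, while deterministic factors below 4 take
quadratically many queries \cite{C14}.  Our algorithm uses Indyk's idea
of sampling differences of distances \cite{I99}, a bandit algorithm
\cite{EMM06} (see \cite{B18} for bandits applied to medians), and Levin's
idea of dividing work among scales \cite{L87}.  The main lower bound uses
Wenger's point-line graphs \cite{W91} and a change of measure like those
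used for bandits \cite{MT04}.

\section{Stars and Queries}

Let $S_1,\ldots,S_n$, with $n \ge 2$, be non-empty sets of size at most
$k$, and let $d$ be a metric on their union.  A \emph{solution} is a tuple
$y=(y_1,\ldots,y_n)$ with $y_i \in S_i$.  Its cost is
$$c(y) = \sum_{1 \le i,j \le n} d(y_i,y_j),$$
and $x^*$ denotes a solution of minimum cost.

An algorithm knows the names of the elements in each set and learns about
$d$ through queries.  A \emph{distance query} $(u,v)$ returns $d(u,v)$.  A
\emph{nearest-neighbor query} $(u,S_j)$ returns an element of $S_j$
closest to $u$, together with the distance $d(u,S_j)$.  Ties are broken by
a fixed order on $S_j$.  Let $Q_\alpha(n,k)$ be the smallest worst-case
number of queries of a randomized algorithm that, on every instance,
returns a solution of cost at most $\alpha c(x^*)$ with probability at
least $2/3$.

For $u \in S_r$ the \emph{star} $y^u$ selects $u$ from $S_r$ and the nearest
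neighbor of $u$ from every other set.  Define
$$\phi(u) = \frac{1}{n}\sum_{j=1}^n d(u,S_j), \qquad
a_r = \frac{1}{n}\sum_{j=1}^n d(x^*_r,x^*_j), \qquad
\bar a = \frac{1}{n}\sum_{r=1}^n a_r = \frac{c(x^*)}{n^2}.$$
Routing every pair $i \ne j$ through $u$ gives
\begin{equation}
  c(y^u) \le 2n(n-1)\phi(u).
  \label{eqn:star}
\end{equation}
In particular $\phi(u) \ge \bar a/2$ for all $u$.  We also have
$\phi(x^*_r) \le a_r$, so the minimum of $\phi$ is at most $\bar a$.  The
algorithm in \cite{F18} minimizes $\phi$ using at most $n^2k$ queries, and
by (\ref{eqn:star}) its factor is $2-2/n$.

Minimizing $\phi$ over one random set takes only $nk$ queries and gives
the same factor in expectation.  This does not give a 2-approximate
solution with constant probability, because almost all of the $a_r$ may
be slightly above their mean.

\section{Sampling Stars}

For $\gamma \ge 0$ define
$$T(n,\gamma) = \min\{n^2,\ n+\sqrt{n}/\gamma\},$$
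with $T(n,0)=n^2$.  We aim for the factor $2-2/n+\gamma$.  If
$\gamma < n^{-3/2}$ we run the algorithm in \cite{F18}, and if
$\gamma > n^{-1/2}$ we replace $\gamma$ by $n^{-1/2}$.  So assume
$n^{-3/2} \le \gamma \le n^{-1/2}$.  By (\ref{eqn:star}) it is enough to
find $u$ with $\phi(u) \le (1+\gamma/2)\bar a$.  The idea is that when such
elements are rare, some of them beat this bound by a wide margin, and can
be recognized from a small sample.

We use the \emph{median elimination} algorithm \cite{EMM06}.  Given $N$
distributions on an interval of length $W$, it finds, with probability at
least $1-\delta$, one whose mean is within $\eta$ of the smallest mean.  It
takes $O(N(W/\eta)^2\log(1/\delta))$ samples and a proportional amount of
time.

First choose a random index $r_0$ and compute $\phi$ on all of $S_{r_0}$.
Let $U$ be the smallest value found, and call an element that attains it
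the \emph{leader}.  If $U=0$ return the star of the leader.  Otherwise call
an element $u$ \emph{admissible} if its nearest neighbor $v \in S_{r_0}$
satisfies $d(u,v) \le 24U$ and $\phi(v) \le 28U$.  This can be tested with
one query, and the leader is admissible.  For an admissible $u$ and a
random index $j$, the quantity
\begin{equation}
  \phi(v) + d(u,S_j) - d(v,S_j)
  \label{eqn:sample}
\end{equation}
has mean $\phi(u)$ and lies in $[-24U,52U]$.

Let $L = \lfloor \log_2 \sqrt{n} \rfloor$, $t_0=0$ and $t_l = 2^l/\sqrt{n}$
for $l \ge 1$.  For $l=L,L-1,\ldots,0$ draw
$$R_l = \left\lceil \frac{36 \cdot 3^l}{\gamma\sqrt{n}} \right\rceil$$
sets independently at random.  The \emph{candidates} are the admissible
elements of these sets and the current leader.  If $l \ge 1$ choose a new
leader among the candidates by median elimination on (\ref{eqn:sample}),
with $\eta = t_lU/20$ and $\delta = 2^{-l}/20$.  If $l=0$ compute $\phi$
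exactly for all candidates and return the star of the best one.

\begin{theorem}
  \label{thm:upper}
  For all $n \ge 2$, $k \ge 1$ and $\gamma \ge 0$,
  $$Q_{2-2/n+\gamma}(n,k) = O(k\,T(n,\gamma)).$$
\end{theorem}

\begin{proof}
The first step takes $nk$ queries.  Since $\gamma\sqrt{n} \le 1$, level $0$
takes $O(R_0nk) = O(k\sqrt{n}/\gamma)$ queries, and level $l \ge 1$ takes
$$O(R_l\, k\, t_l^{-2}\, l) = O(l\,(3/4)^l\, k\sqrt{n}/\gamma).$$
The sum is $O(k\sqrt{n}/\gamma)$.

If $U=0$ the output has cost zero, and this is always the case when
$\bar a=0$.  So assume both are positive.  With probability at least $0.9$
we have $a_{r_0} \le 10\bar a$, and then $\bar a/2 \le U \le 10 \bar a$.  In
this case every $x^*_r$ with $a_r \le 2\bar a$ is admissible.  Indeed,
averaging the triangle inequality over the elements of $x^*$ gives
$$d(x^*_r,S_{r_0}) \le d(x^*_r,x^*_{r_0}) \le a_r + a_{r_0} \le 12 \bar a \le 24U,$$
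and the nearest neighbor $v$ has
$\phi(v) \le \phi(x^*_r)+d(x^*_r,v) \le 14\bar a \le 28U$.

Let $z_r = 1+\gamma/2-a_r/\bar a$.  These numbers have mean $\gamma/2$ and
are at most $1 < t_{L+1}$.  If $\pi_l$ is the fraction of indices with
$z_r \ge t_l$, then
$$\frac{\gamma}{2} \le \sum_{l=0}^L \frac{2^{l+1}}{\sqrt{n}}\,\pi_l.$$
Since $\sum_{l \ge 0} (2/3)^l = 3$, some level $l$ has
$\pi_l \ge \gamma\sqrt{n}/(12 \cdot 3^l)$.  With probability at least
$1-e^{-3} > 0.95$ this level draws an index with $z_r \ge t_l$.  Then $x^*_r$
is a candidate, and $\phi(x^*_r) \le (1+\gamma/2-t_l)\bar a$.

With probability at least $0.95$ all calls to median elimination succeed.
The total loss at levels $l,l-1,\ldots,1$ is then at most
$t_lU/10 \le t_l \bar a$.  Therefore the final element has
$\phi(u) \le (1+\gamma/2)\bar a$ with probability at least $0.8$.
\end{proof}

A nearest-neighbor query can be answered by computing $k$ distances.  We
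can also repeat the algorithm and keep the element with the smallest value
of $\phi$.  Taking $\gamma=2/n$ gives the following.

\begin{remark}
  If a distance takes $O(1)$ time to compute, a 2-approximate solution can
  be found with probability $1-\delta$ in $O(n^{3/2}k^2\log(1/\delta))$
  time, for any $\delta \le 1/3$.
\end{remark}

\section{Matching Lower Bounds}

Our randomized lower bounds each use a random instance.  By fixing its
random bits we may assume that the algorithm is deterministic, succeeds on
the random instance with probability at least $2/3$, and respects its query
bound on all instances.

In the main construction an optimal solution is hidden, and the only
competitive solutions an algorithm can find are close to stars.  A few
stars are cheaper than the rest, but recognizing one means detecting a
bias of order $\sqrt{n}$ among $\Theta(n)$ signs.  There is not enough room
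to give each star its own leaves, so the stars have to share leaves without
creating other cheap solutions.

Let $n$ be large, let $0 \le \gamma \le 1/(300\sqrt{n})$, and define
$$s = \lfloor 25\gamma n^{3/2} \rfloor + 1, \qquad
b = 2\lfloor n/8 \rfloor, \qquad g = \lceil \sqrt{n}\, \rceil.$$
Note that $s \le b/2$.  Assume $k \ge n^{23s}$.  Choose a prime $q$ between
$2(6n)^{4s}$ and $4(6n)^{4s}$, so that $n < q \le n^{5s}$.  Let
$w = \lfloor k/(2q^3) \rfloor$ and $m = wq^3$, so that $k/4 \le m \le k/2$.

For each index $i$ take $w$ disjoint copies of $\F_q^3$.  Their $m$ points
are the \emph{roots} with \emph{source} $i$, and they belong to $S_i$.  For
$j \ne i$, each line with direction $(1,j,j^2)$ in one of these copies is a
\emph{leaf} with source $i$, and it belongs to $S_j$.  Each set has
$m+(n-1)wq^2 \le k$ elements.  Leaves come first in the tie-breaking order.

Any three of the directions are linearly independent, so they cannot be the
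sides of a triangle.  We will use the following consequence.
\begin{equation}
  \text{Three pairwise intersecting leaves from different sets contain a common root.}
  \label{eqn:triangle}
\end{equation}
The \emph{type} of a root is its first coordinate.  Its \emph{position}
consists of its copy and its other two coordinates.  Every leaf contains
one root of each type.

Each root in $S_i$ gets a \emph{row} $\xi \in \{-3,\ldots,3\}^n$ with
$\xi_i=0$.  Call a row \emph{simple} if it has sum zero and at most $4s$
non-zero entries.  For each $i$ there are at most $(6n)^{4s} \le q/2$ simple
rows.  Reserve a type for each of them, and give that row to all roots of
that type in $S_i$.  These roots are \emph{public}.

Fix disjoint sets of indices $A,B_1,B_2,B_3$ of size $b$.  For $i \notin A$
the remaining roots of $S_i$ get the zero row.  For $i \in A$ the remaining
roots are \emph{secret}.  Their rows have entries $\pm 2$ on $B_1$ and $0$
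elsewhere.  Such a row is \emph{balanced} if it has $b/2$ positive entries,
and \emph{biased} if it has $b/2-g$.  A biased row has sum $-4g$.

Now make the following uniform and independent choices.  Choose a subset
$I=\{i_1,\ldots,i_s\}$ of $A$, a position $u_i$ for every index $i$, and a
secret type for every $i \in I$.  For $i \in I$ let $x_i$ be the root of
$S_i$ with the chosen position and type.  Give these $s$ \emph{chosen} roots
independent uniform biased rows, and give all other secret roots
independent uniform balanced rows.

Join each root, with row $\xi$, to the leaf in $S_j$ that contains it by an
edge of length $100+\xi_j$, for every $j$ other than its source.  Let $d_0$
be the shortest-path metric of this graph truncated at $290$, and let $c_0$
be the corresponding cost.  Edges have length at least $97$, so only paths
with one or two edges matter.  Two leaves share at most one root.
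Therefore the star of a root $p$ with row $\xi$ has cost
\begin{equation}
  c_0(y^p) = 2(n-1)\Big(100(n-1) + \sum_j \xi_j\Big).
  \label{eqn:starcost}
\end{equation}

\begin{lemma}
  \label{lem:rigid}
  If $c_0(y) < 200(n-1)^2$ then at least $3n/5$ elements of $y$ are leaves
  that contain the same root, and this root has a biased row.
\end{lemma}

\begin{proof}
There are three kinds of pairs in $y$.  An \emph{adjacent} pair is joined by
an edge.  A \emph{close} pair consists of two intersecting leaves, and its
distance is between $194$ and $206$.  All other pairs are \emph{far} and have
distance $290$.  The neighbors of a leaf lie in a single set, so there are
at most $n$ adjacent pairs.  If there are $F$ far pairs then
$$194\binom{n}{2} - 97n + 96F \le \frac{c_0(y)}{2} < 200\binom{n}{2}.$$
Since $n$ is large, at most $F+n \le n^2/20$ pairs are not close.  So at
least $n/2$ elements of $y$ each belong to fewer than $n/5$ such pairs.  Two
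of these elements are close to each other, and at least $3n/5-2$ elements
are close to both.  By (\ref{eqn:triangle}) they all contain the same root
$p$.

Let $J$ be the set of indices where $y$ has a leaf containing $p$, and let
$R$ be the set of indices where $y$ differs from $y^p$.  For $j \in R$ the
element $y_j$ is far from all but at most one of the leaves indexed by $J$.
If $y_j$ is a leaf this follows from (\ref{eqn:triangle}).  If $y_j$ is a root
it holds because these leaves meet only in $p$.

At most $n|R|$ pairs have an index in $R$, and each has distance at most
$206$ in $y^p$.  In $y$ at least $|R|(|J|-1)$ of them are far and at most
$2|R|$ are adjacent.  Thus
$$\frac{c_0(y)-c_0(y^p)}{2} \ge |R|\,\big(84(|J|-1) - 12n - 2\cdot 97\big) \ge 0.$$
By (\ref{eqn:starcost}) the row of $p$ has a negative sum, so it is biased.
\end{proof}

Next we extend the chosen roots to a hidden solution.  We need a symmetric
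matrix $M$ whose rows indexed by $I$ are the rows of the chosen roots, and
whose other rows are simple.  Write the elements of $B_t$ as $B_t(v)$, with
$v$ taken modulo $b$.  For each $1 \le a \le s$ and each $v$, let $2\sigma$
be the entry at $B_1(v)$ in the row of $x_{i_a}$, and set
$$M_{i_a,B_1(v)} = 2\sigma, \qquad
M_{B_1(v),B_2(v+a)} = M_{B_1(v),B_3(v+2a)} = -\sigma, \qquad
M_{B_2(v+a),B_3(v+2a)} = \sigma.$$
Set the transposed entries to match, and all other entries to zero.  No
entry is assigned twice because $s \le b/2$.  Each pair $(a,v)$ contributes
zero to the sum of every row outside $I$, and these rows have at most $3s$
non-zero entries.  So they are simple.

For $i \notin I$ let $x_i$ be the public root of $S_i$ with position $u_i$
whose row is row $i$ of $M$.  Add an edge of length $100+M_{ij}$ between
$x_i$ and $x_j$ for all $i \ne j$.  The metric $d$ of our instance is the
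shortest-path metric of the enlarged graph, again truncated at $290$.  We
have
\begin{equation}
  c(x^*) \le c(x) \le 100n(n-1) - 4sg.
  \label{eqn:opt}
\end{equation}

Call an element with source $i$ \emph{marked} if it is a root with position
$u_i$, or a leaf containing such a root.  A \emph{marked pair} consists of
two marked elements with different sources.

\begin{lemma}
  \label{lem:sim}
  Every query has the same answer under $d$ and $d_0$, except possibly a
  distance query on a marked pair.  Every query can be answered under $d_0$
  by reading at most two entries of secret rows.
\end{lemma}

\begin{proof}
A path with at most two edges that uses a new edge joins a marked pair.  In
the original graph two elements are joined by at most one path with at most
two edges.  This proves both claims for distance queries.

Now consider a nearest-neighbor query from an element to a set other than
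its own.  From a root the answer is the leaf that contains it, since a new
edge can at best tie with that leaf.  The distance depends on one entry.

Finally take a leaf in $S_j$ with source $i$.  For every $l \ne i,j$ it
contains a public root with $\xi_j=\xi_l=-3$.  So its distance to $S_i$ is
$97$ and its distance to $S_l$ is $194$.  These values are attained only
along edges of length $97$.  Edges at secret roots and new edges have length
at least $98$, so the answer is the same for all random choices, under both
metrics.
\end{proof}

\begin{theorem}
  \label{thm:lower}
  There is a constant $C$ such that for all large $n$, all
  $0 \le \gamma \le 1/(300\sqrt{n})$ and all $k \ge n^{C(1+\gamma n^{3/2})}$,
  $$Q_{2-2/n+\gamma}(n,k) = \Omega(k\,T(n,\gamma)).$$
\end{theorem}

\begin{proof}
Take $C=575$, so that $k \ge n^{23s}$.  Since $T(n,\gamma)=O(n^2/s)$ it is
enough to prove a bound of $\Omega(n^2k/s)$.

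We add at most $n^2$ queries at the end of the algorithm.  It queries all
distances within its output $y$.  If a root lies on at least $3n/5$ leaves of
$y$, which can hold for only one root, it also makes all nearest-neighbor
queries from that root and so reads its whole row.  Suppose the total number
of queries is $Q \le \delta n^2k/s$, for a small constant $\delta$.

Consider two experiments in which we answer queries under $d_0$ by reading
entries, as in Lemma~\ref{lem:sim}.  In $P_1$ the rows are distributed as
above.  In $P_0$ the chosen roots get balanced rows, like all other secret
roots.  Let $H=\lceil \theta n \rceil$, for a small constant $\theta$.  Let
$\mathcal{E}$ be the event that at least $H$ distinct entries in total are
read from the rows of chosen roots, or that the distance of a marked pair is
queried.

Under $P_0$ the run is independent of $I$ and of the chosen positions and
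types.  A given secret root is chosen with probability at most $2s/(bm)$.  A
given element is marked with probability at most $q^2/m$, independently for
different sources.  By Markov's inequality,
\begin{equation}
  P_0(\mathcal{E}) \le \frac{2Q}{H}\cdot\frac{2s}{bm} + \frac{Qq^4}{m^2}
  = O\Big(\frac{\delta}{\theta} + \frac{1}{n}\Big).
  \label{eqn:null}
\end{equation}

Now fix $I$, the positions and the types, and stop the run when $H$ entries
of chosen rows have been read.  The stopped run determines $\mathcal{E}$.
Entries of other rows have the same conditional distribution in both
experiments.  Suppose $r$ entries on $B_1$ have been read from a chosen row,
and $r^+$ of them were positive.  The next one is positive with probability
$$p_0 = \frac{b/2-r^+}{b-r} \ \text{ under } P_0, \qquad
p_1 = \frac{b/2-g-r^+}{b-r} \ \text{ under } P_1.$$
Since $r,g \le b/8$ both values lie in $[1/4,3/4]$.  The Kullback--Leibler
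divergence for this step is at most
$$\frac{(p_0-p_1)^2}{p_1(1-p_1)} = O(g^2/b^2) = O(1/n).$$
By the chain rule the divergence between the stopped runs is $O(\theta)$,
and Pinsker's inequality gives
$P_1(\mathcal{E}) \le P_0(\mathcal{E}) + O(\sqrt{\theta})$.  By
(\ref{eqn:null}) we can choose $\theta$, and then $\delta$, so that
$P_1(\mathcal{E}) < 1/2$.

Suppose $\mathcal{E}$ does not occur in $P_1$.  By Lemma~\ref{lem:sim} the run
is the same as the run on $d$, and $c(y)=c_0(y)$.  No biased row was read in
full, so Lemma~\ref{lem:rigid} gives $c(y) \ge 200(n-1)^2$.  By
(\ref{eqn:opt}),
$$\frac{c(y)}{c(x^*)} \ge \frac{2-2/n}{1-\frac{sg}{25n(n-1)}}
\ge 2-\frac{2}{n}+\frac{s}{25n^{3/2}} > 2-\frac{2}{n}+\gamma.$$
Therefore the algorithm fails with probability more than $1/2$.
\end{proof}

For larger $\gamma$ we have $T(n,\gamma)=O(n)$, and a standard search problem
gives a matching bound.

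\begin{theorem}
  \label{thm:linear}
  For all $n,k \ge 2$ and $\alpha \ge 1$ we have $Q_\alpha(n,k) \ge nk/48$.
\end{theorem}

\begin{proof}
Arrange the elements in an $n \times k$ array with rows $S_1,\ldots,S_n$.
Declare one random element of each column \emph{broken}.  Two unbroken
elements of the same column are at distance $1$, and all other pairs are at
distance $\alpha n^2$.  A query can be answered by testing whether two
elements are broken.

Suppose the algorithm makes $Q$ queries.  At most $4Q/n$ columns receive more
than $n/2$ tests.  A test in a column with at most $n/2$ earlier tests finds a
new broken element with probability at most $2/n$.  So the expected number of
broken elements found is at most $8Q/n$.

Our instance is obtained by repairing the broken element in one random
column.  This column becomes the only $\alpha$-approximate solution.  The
algorithm can succeed only if its run before the repair finds the broken
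element of this column, or outputs this column.  Therefore
$(8Q/n+1)/k \ge 2/3$, which gives the bound.
\end{proof}

\begin{remark}
  For large $n$, $\gamma \ge 0$ and $k \ge n^{C(1+\gamma n^{3/2})}$ we have
  $Q_{2-2/n+\gamma}(n,k) = \Theta(k\,T(n,\gamma))$.  In particular
  $Q_{2-2/n}(n,k)=\Theta(n^2k)$ for $k \ge n^C$, and
  $Q_2(n,k)=\Theta(n^{3/2}k)$ for $k \ge n^{3C\sqrt{n}}$.
\end{remark}

The condition on $k$ comes from storing every simple row.  When $k$ is
polynomial in $n$ we only know that $Q_2(n,k)$ is between $\Omega(nk)$ and
$O(n^{3/2}k)$.  Also, since a nearest-neighbor query has unit cost here, these
bounds do not show that the running time $O(n^{3/2}k^2)$ is optimal.

\section{Smaller Factors and Deterministic Algorithms}

The remaining bounds use decoys to make nearest-neighbor queries
uninformative.  Let $k \ge 2n$.  Each set $S_j$ now has $m=k-n+1$
\emph{ordinary} elements, and a \emph{decoy} $z_{ij}$ for every $i \ne j$.
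Decoys come first in the tie-breaking order.  Join $z_{ij}$ by a \emph{decoy
edge} to every ordinary element of $S_i$.  In a solution each decoy has at
most one neighbor, so a solution contains at most $n-1$ decoy edges.

Let $x$ be a uniformly random solution made of ordinary elements.  A
\emph{hit} is a distance query on two distinct elements of $x$.  We assume
that the algorithm never repeats a query and that it ends by querying all
distances within its output.  We write $Q$ for its query bound including these
$\binom{n}{2}$ extra queries.  Note that any assignment of the values $1$ and
$2$ to pairs of distinct elements is a metric.

\begin{theorem}
  If $k \ge 2n$ and $1 \le \alpha < 2-2/n$ then $Q_\alpha(n,k) \ge k^2/24$.
\end{theorem}

\begin{proof}
Give distance $1$ to the decoy edges and to the pairs in $x$, and distance $2$
to all other pairs.  Then $c(x^*)=n(n-1)$.  Until the first hit the answers do
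not depend on $x$, so a hit occurs with probability at most $Q/m^2$.  Without
a hit the output has cost at least
$$2n(n-1)-2(n-1) = (2-2/n)\,c(x^*).$$
So $Q \ge 2m^2/3$.  The result follows from $\binom{n}{2} \le m^2/2$ and
$m \ge k/2$.
\end{proof}

Bounding the time to the first hit is the argument used for planted cliques
in \cite{RS19}.  For a factor bounded away from $2$ we can add random edges and
force many hits.

\begin{theorem}
  \label{thm:below}
  For fixed $0<\epsilon \le 1$, large $n$ and $k \ge n^{24}$,
  $$Q_{2-\epsilon}(n,k) = \Omega\big(k^2 \min\{n,\log k\}^2\big).$$
\end{theorem}

\begin{proof}
Let $\rho = (2k^{1/n})^{-8/\epsilon}$.  Define $\tau$ by $\rho^{-\tau}=k^{1/4}$
and let $h = \lfloor \tau^2 \rfloor$.  Then
$$\tau = \frac{\epsilon}{32}\cdot\frac{n\log_2 k}{n+\log_2 k},$$
so $1 \le h \le \epsilon n^2/4$ and $h = \Omega(\min\{n,\log k\}^2)$.

Modify the previous instance by making each pair of ordinary elements from
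different sets a \emph{random edge}, of distance $1$, independently with
probability $\rho$.  The answers to nearest-neighbor queries do not change.
The probability that some solution contains $\epsilon n^2/8$ or more random
edges is at most $k^n 2^{n^2/2}\rho^{\epsilon n^2/8} = 2^{-n^2/2}$.  A
$(2-\epsilon)$-approximate solution has at least $\epsilon\binom{n}{2}$ pairs
at distance $1$, and $\epsilon\binom{n}{2}-\epsilon n^2/8-n \ge h$.  So the
algorithm makes at least $h$ hits with probability at least $0.6$.

Let $P_0$ denote the experiment in which only decoy edges and random edges
have distance $1$.  Fix a pair $e$ of ordinary elements from different sets,
and let $\pi_e$ be the probability that it is queried under $P_0$.  Stop the
run just before $e$ is queried.  For $x$ containing $e$, let $W_x$ be the
product of $\mathbf{1}[f \text{ is a random edge}]/\rho$ over the first $h$
hits $f$ of the stopped run, or over all hits if there are fewer.  This is the
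density, with respect to $P_0$, of the run in which the first $h$ hits are
forced to have answer $1$.  Let $W$ be the average of $W_x$ over all $x$
containing $e$.  Then
\begin{equation}
  \Pr[\,e \text{ is one of the first } h \text{ hits} \mid x \text{ contains } e\,]
  \le \pi_e + \sqrt{\E_0 W^2 - 1}.
  \label{eqn:hit}
\end{equation}

Suppose $x$ and $x'$ share $e$ and $r$ other elements.  Let $N$ be the number
of queries that contribute a factor to both $W_x$ and $W_{x'}$.  Each query
multiplies $W_xW_{x'}\rho^N$ by a factor of conditional mean $1$, so
$\E_0[W_xW_{x'}\rho^N]=1$.  If $r=0$ then $N=0$, and otherwise
$$N \le \min\Big\{h,\binom{r+2}{2}\Big\} \le \tau(r+2) \le 3\tau r.$$
Thus $\E_0[W_xW_{x'}] \le k^{3r/4}$.  For independent $x$ and $x'$ the number
$r$ is binomial with parameters $n-2$ and $1/m$, so
$$\E_0W^2 \le (1+k^{3/4}/m)^n \le 1+4nk^{-1/4}.$$
Multiplying (\ref{eqn:hit}) by $1/m^2$ and summing over $e$ gives
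$$0.6\,h \le \frac{Q}{m^2} + n^{5/2}k^{-1/8} \le \frac{Q}{m^2} + \frac{1}{\sqrt{n}}.$$
Therefore $Q = \Omega(hk^2)$.
\end{proof}

\begin{remark}
  For fixed $1 \le \alpha<2$, large $n$ and $k \ge 2^n$ we have
  $Q_\alpha(n,k)=\Theta(n^2k^2)$.  The upper bound comes from querying all
  distances.
\end{remark}

The same decoys show that the improvement in Theorem~\ref{thm:upper} requires
randomness.

\begin{theorem}
  For large $n$ and $k \ge n^2$, every deterministic 2-approximation algorithm
  makes $\Omega(n^2k)$ queries on some instance.
\end{theorem}

\begin{proof}
Run the algorithm on the metric with distance $2$ on decoy edges and $3$ on all
other pairs.  Suppose $Q \le n^2k/100$.  For a random $x$ the expected number
of hits is at most $Q/m^2 \le 0.04$.  The expected number of nearest-neighbor
queries from elements of $x$ is at most $Q/m \le n^2/50$.  So we can fix $x$
with no hits and at most $n^2/25$ such queries.

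Reset $d(x_i,x_j)$ to $2$ if $(x_i,S_j)$ or $(x_j,S_i)$ was queried, and to $1$
otherwise.  The result is a metric, because no triangle has sides $1,1,3$.  No
answer changes.  The output still has cost at least $3n(n-1)-2(n-1)$, while
$c(x) \le n(n-1)+2n^2/25$.  The ratio is more than $2$.
\end{proof}

\begin{thebibliography}{11}

\bibitem{BLP97}
Vineet Bafna, Eugene Lawler, and Pavel Pevzner.
\newblock Approximation algorithms for multiple sequence alignment.
\newblock {\em Theoretical Computer Science}, 182:233--244, 1997.

\bibitem{B18}
Vivek Bagaria, Govinda Kamath, Vasilis Ntranos, Martin Zhang, and David Tse.
\newblock Medoids in almost-linear time via multi-armed bandits.
\newblock In {\em International Conference on Artificial Intelligence and
  Statistics}, 2018.

\bibitem{C14}
Ching-Lueh Chang.
\newblock A lower bound for metric 1-median selection.
\newblock arXiv:1401.2195, 2014.

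\bibitem{EMM06}
Eyal Even-Dar, Shie Mannor, and Yishay Mansour.
\newblock Action elimination and stopping conditions for the multi-armed bandit
  and reinforcement learning problems.
\newblock {\em Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem{F18}
Pedro~F. Felzenszwalb.
\newblock Similar elements and metric labeling on complete graphs.
\newblock arXiv:1803.08037, 2018.

\bibitem{G93}
Dan Gusfield.
\newblock Efficient methods for multiple sequence alignment with guaranteed
  error bounds.
\newblock {\em Bulletin of Mathematical Biology}, 55(1):141--154, 1993.

\bibitem{I99}
Piotr Indyk.
\newblock Sublinear time algorithms for metric space problems.
\newblock In {\em ACM Symposium on Theory of Computing}, pages 428--434, 1999.

\bibitem{L87}
Leonid Levin.
\newblock One way functions and pseudorandom generators.
\newblock {\em Combinatorica}, 7(4):357--363, 1987.

\bibitem{MT04}
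Shie Mannor and John Tsitsiklis.
\newblock The sample complexity of exploration in the multi-armed bandit
  problem.
\newblock {\em Journal of Machine Learning Research}, 5:623--648, 2004.

\bibitem{RS19}
Mikl\'os~Z. R\'acz and Benjamin Schiffer.
\newblock Finding a planted clique by adaptive probing.
\newblock arXiv:1903.12050, 2019.

\bibitem{W91}
Rephael Wenger.
\newblock Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s.
\newblock {\em Journal of Combinatorial Theory, Series B}, 52(1):113--116, 1991.

\end{thebibliography}

\end{document}
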